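# Optimal Selection of Service Type in a Large Closed Queue: A Cube-Root Law at Critical Load and the Limits of Threshold Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server is shared by $N$ customers, and a longer service keeps a customer active for longer. All durations are exponential. A manager selects service types from a menu to minimize the mean number of inactive customers. Hassin and Wang solved this problem for two customers and two types, and conjectured that simple threshold strategies suffice in general. We study large $N$ and allow all nonanticipating strategies.

At critical load, using only the most efficient type leaves about $\sqrt{2N/\pi}$ customers inactive. If the menu is an interval on which efficiency has a unique, interior, quadratic maximum, we prove that the optimum is asymptotic to a constant times $N^{1/3}$. We identify the constant and the limiting form of every asymptotically optimal strategy, and show that no such strategy depends on the queue length alone.

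For two equally efficient types with fixed, distinct activity rates, the optimum at critical load is logarithmic in $N$. This disproves a conjecture of Hassin and Wang. If the efficiency of the fast type is then lowered by $\sqrt N$, the optimum is of order $N^{1/4}$ up to a logarithm, whereas every threshold strategy leaves at least order $\sqrt N$ customers inactive. Finally, for any menu with a bounded ratio of activity rates, at or below critical load, an explicit formula gives the optimum up to an additive constant and a logarithmic factor.

## 1. Introduction

Many services are bought repeatedly, and the amount bought today determines when the buyer returns. A fuller battery, a larger production batch and a more thorough repair all take longer to provide, and all last longer. A lone customer should choose the most *efficient* service, the one with the largest ratio of mean activity time to mean service time. When customers share a server, there is a reason to deviate: a short service relieves the queue now, although it brings the customer back sooner.

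Hassin and Wang (2022) introduced a closed queueing model of this tradeoff. Their computations suggest that little is lost by ignoring the types of the active customers, and that one of three threshold strategies is always nearly optimal. They also propose regulating the system by offering only the most efficient type. They leave larger menus, including a continuum of types, to future work.

Consider a fleet of electric vehicles with one charger. If the best efficiency is $r^*$, the charger can keep at most $r^*$ vehicles on the road on average. When $N$ is much larger than $r^*$, the charger is almost never idle and only efficiency matters. When $N$ is much smaller, there is hardly a queue. A fleet whose size is matched to its charger operates between these cases, at the *critical load* $N\approx r^*$.

We determine how much state-dependent selection can achieve there. It changes the order of magnitude of congestion, and the new order is set by the shape of the efficiency curve.

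### 1.1. Literature review

The closest work is Hassin and Wang (2022). With two types, they find the optimal strategy for $N=2$, compute it for $N=3,4$, and show that the more efficient type is optimal in the limit $N\to\infty$ with fixed rates. That limit is overloaded. Courcoubetis and Varaiya (1983) study a related closed game with two players. Crabill (1974) controls a costly repair rate in a maintenance system. Without control, critically loaded systems obey square-root laws; see Jagerman (1974), Halfin and Whitt (1981), and de Véricourt and Jennings (2008).

Rate control in open queues is well understood (George and Harrison 2001). Berry and Gallager (2002), Neely (2007), Vineeth and Mukherji (2013), and Qu and Varma (2026) obtain asymptotic tradeoffs between control cost and delay. Kim and Randhawa (2018) show that dynamic pricing lowers the cost of variability from square-root to cube-root order. For reusable resources, Balseiro et al. (2025) obtain a range of exponents for stock-dependent prices, determined by the local shape of the reward function. These papers are the precedents for our exponents and for the near-sufficiency of two actions. Elmachtoub et al. (2026) study service lengths that depend on the customer's class but not on the state.

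Our model has no explicit control cost or revenue. A faster service is paid for by an earlier return, so past decisions determine the arrival rate, and the state includes the type of every active customer. This memory changes the leading constant, and it can defeat threshold strategies.

We use occupation measures in the manner of Kurtz (1992). We also use the classical link between quadratic drift control and principal eigenvalues. The squared Airy density that results is the stationary law of the diffusion of Ferrari and Spohn (2005).

### 1.2. Our contribution

The table lists the minimal mean number of inactive customers at critical load, $r^*=N$. The two-type menus have fixed activity rates $1$ and $\theta>1$.

| Menu | Minimum | Reference |
|---|---|---|
| One type | $\sim\sqrt{2N/\pi}$ | Classical |
| Two equally efficient types | $\sim\log_\theta N$ | Theorem 1(a) |
| Two types, slow more efficient by $\sqrt N$ | Order $N^{1/4}$, up to a logarithm | Theorem 1(b) |
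| An interval of types with a unique, interior, quadratic efficiency maximum | $\sim\text{constant}\cdot N^{1/3}$ | Theorem 2 |

Theorem 2 is the main result. It gives the exact constant throughout the window $r^*-N=O(N^{1/3})$. It also shows that one statistic of the active customers is sufficient for asymptotic optimality, and that the queue length alone is not. Theorem 3 treats arbitrary menus with $r^*\ge N$, up to a logarithmic factor.

We measure performance by the number of inactive customers, which governs the delay at the server. Relative to the number of *active* customers, the gain over the best single type is only $O(N^{-1/2})$. Our results are therefore compatible with the small percentage gaps computed by Hassin and Wang.

Section 2 describes the model. Section 3 states the results and gives the short proofs, and Section 4 concludes. The remaining proofs are in the appendices.

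## 2. The model

There are $N\ge2$ customers and one server. A *service type* is a pair $(\lambda,r)$. A service of this type ends at rate $\mu=r\lambda$, and the customer is then active for an independent exponential time with rate $\lambda$. Thus $r$ is the efficiency. The *menu* is a compact subset of $(0,\infty)^2$ and may depend on $N$.

Let $Q$ be the number of inactive customers. Let $\lambda_1,\dots,\lambda_{N-Q}$ be the rates of the active customers, and let $\Lambda=\sum_j\lambda_j$. Initially $Q=N$. The server works whenever $Q\ge1$.

A strategy $\sigma$ selects a type at each instant, using the history and possibly randomization. As in Hassin and Wang (2022), the type may change during a service. A *queue-length strategy* draws the type from a distribution that depends only on $Q$. Define
$$L(\sigma)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tQ_s\,ds,\qquad L^*=\inf_\sigma L(\sigma).$$
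The system efficiency of Hassin and Wang is $N-L$.

Let $r^*$ be the largest efficiency and let $B=r^*-N$. Choose the time unit so that $(1,r^*)$ is in the menu, and let $\theta$ be such that all activity rates lie in $[1/\theta,\theta]$. We represent an idle server by $(\lambda,r)=(0,0)$, with $r/\lambda=0$. An *option* is either a service type or idleness. For each option put
$$d=|\lambda-1|,\qquad \Delta=r^*-r.$$

The space of states and options is compact. Hence, for any strategy, the time-averaged laws have a weak limit under which $\mathbb EQ=L$. We call it a *steady state*. By Dynkin's formula, $\mathbb E\,\mathcal GF=0$ in steady state for every continuous function $F$ of the state, where $\mathcal G$ is the generator under the current option. Taking $F=\mathbf 1\{Q\ge k\}$ and $F=\sum_jg(\lambda_j)/\lambda_j$, with $g$ continuous, gives
$$\mathbb E[\Lambda;Q=k-1]=\mathbb E[\mu;Q=k],\tag{1}$$
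$$\mathbb E\sum_jg(\lambda_j)=\mathbb E[r\,g(\lambda)].\tag{2}$$
We write $P_k=\mathbb P(Q=k)$.

The statistic that summarizes the active customers is
$$Z=N-\sum_j1/\lambda_j,$$
the shortfall in their total expected remaining activity time. It satisfies
$$\mathcal GZ=N-Q-r=\Delta-B-Q,\qquad\text{so}\qquad L+B=\mathbb E\Delta.\tag{3}$$
If $V$ has a Lipschitz derivative $w$, Taylor's formula gives
$$\mathcal GV(Z)=w(Z)(\Delta-B-Q)+\tfrac12\Gamma\,\widetilde w,\qquad \Gamma=N-Z+r/\lambda,\tag{4}$$
where $\widetilde w$ lies between the essential infimum and supremum of $w'$ on $[Z-\theta,Z+\theta]$.

Throughout, $c$ and $C$ are positive constants that do not depend on $N$.

## 3. System optimization

Suppose first that only the type $(1,r^*)$ is used. Multiplying (1) by $k$ and summing gives $\mathbb E[Q(Q+B)]=N-L$. Hence
$$L(L+B)\le N.\tag{5}$$
The active customers form an Erlang loss system, and $L\sim\sqrt{2N/\pi}$ when $B=0$ (Jagerman 1974).

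The next lemma shows how much the service type must vary to obtain a shorter queue.

**Lemma 1.** *If $B\ge0$, every strategy satisfies*
$$(2L+1)\big(\mathbb E[rd]+L+B\big)\ge r^*.$$

*Proof.* We have $\Lambda-r^*=\sum_j(\lambda_j-1)-Q-B$ and $\mu-r^*=r(\lambda-1)-\Delta$. By (2) and (3), each has mean absolute value at most $m=\mathbb E[rd]+L+B$. By (1),
$$r^*(P_k-P_{k-1})=\mathbb E[\Lambda-r^*;Q=k-1]-\mathbb E[\mu-r^*;Q=k].$$
Summing absolute values over all integers $k$ gives $\max_kP_k\le m/r^*$. Add to $Q$ an independent uniform variable on $[0,1]$. The sum is nonnegative and has density at most $m/r^*$, so its mean $L+\frac12$ is at least $r^*/(2m)$. ∎

### 3.1. The case of two service types

Let the slow type be $(1,r_l)$ and the fast type be $(\theta,r_h)$. The *threshold strategy* $K\in\{0,\dots,N\}$ uses slow service if and only if $Q\le K$. The three strategies proposed by Hassin and Wang are $K=0$, $K=1$ and $K=N$. They conjecture that $K=1$ is optimal for every $N$ when $r_l=r_h$.

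The following theorem is proved in Appendix B.

**Theorem 1.** *Fix $\theta>1$, let $r_l=N$, and let $N$ be sufficiently large.*

*(a) If $r_h=N$, then*
$$L^*=\log_\theta N+O(\sqrt{\log N}),$$
*and a threshold $K=\log_\theta N+O(\sqrt{\log N})$ achieves this estimate. Each of the strategies $K=0,1,N$ has $L\ge c\sqrt N$.*

*(b) If $r_h=N-\sqrt N$, then $cN^{1/4}\le L^*\le CN^{1/4}\log N$. Every threshold strategy has $L\ge c\sqrt N$.*

In part (a), a mixed active population returns at a rate strictly between the two service rates. The manager can then push the queue in either direction at no cost in efficiency. A logarithmic buffer is enough to keep the server busy.

In part (b), each fast service wastes a little capacity. The waste lengthens the queue, and a low threshold responds with more fast service. A threshold high enough to prevent this feedback is itself costly. In particular, always using slow service is not optimal, although it is the more efficient type. Thus Conjecture 1 of Hassin and Wang does not hold uniformly in the rates.

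### 3.2. The case of a continuum of service types

Let $I\subset(0,\infty)$ be a compact interval with $1$ in its interior, and let the menu be $\{(\lambda,r^*e(\lambda)):\lambda\in I\}$. We assume that $e$ is a fixed positive continuous function, that $e(\lambda)<1$ for $\lambda\ne1$, and that
$$e(\lambda)=1-\kappa(\lambda-1)^2+o\big((\lambda-1)^2\big),\qquad\kappa>0.\tag{6}$$
For example, if an order that lasts $t$ on average takes a setup time plus a time proportional to $t^m$, with $m>1$, then $\kappa=(m-1)/2$.

Put $n=(\kappa N)^{1/3}$ and
$$q=Q/n,\qquad u=n(\lambda-1),\qquad x=nZ/N,$$
with $u=0$ when the server is idle. Here $u$ is the scaled deviation from the most efficient type, and $x$ is approximately the average deviation among the active customers.

Let $-a_1=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$. For $w\in[0,1]$ and a real parameter $b$, put
$$A(w)=a_1(4w)^{1/3}(1-w)^{2/3},\qquad H(x,w)=w(x^2-b)+A(w).$$
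Define
$$\gamma(b)=\inf\ \max_{x_0\le x\le x_1}\big\{w'(x)+H(x,w(x))\big\}.\tag{7}$$
The infimum is over all $x_0<x_1$ and all $C^1$ functions $w:[x_0,x_1]\to[0,1]$ with $w(x_0)=0$ and $w(x_1)=1$.

The next lemma and theorem are proved in Appendices C and D.

**Lemma 2.** *We have $0<\gamma(b)<\infty$, and the equation $w'+H(x,w)=\gamma(b)$ has a $C^1$ solution $w_*:\mathbb R\to(0,1]$.*

**Theorem 2.** *For the menu above, let $N\to\infty$ with $(r^*-N)/n\to b\in\mathbb R$.*

*(a) The optimum satisfies*
$$L^*\sim\gamma(b)\,(\kappa N)^{1/3}.$$

*(b) For any sequence of strategies with $L/n\to\gamma(b)$, the steady-state laws of $(q,x,u)$ are tight. Under every limit law, $x$ has no atoms and $w_*(x)<1$ almost surely. Given $x$, the density of $q$ is proportional to $\mathrm{Ai}(q/s-a_1)^2$ on $(0,\infty)$, and*
$$u=x-\frac2s\,\frac{\mathrm{Ai}'(q/s-a_1)}{\mathrm{Ai}(q/s-a_1)},\qquad\text{where } s=\left(\frac{4w_*(x)}{1-w_*(x)}\right)^{1/3}.\tag{8}$$

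*(c) If $L^{\mathrm{ql}}$ is the infimum of $L$ over queue-length strategies, then $\liminf L^{\mathrm{ql}}/L^*>1$.*

The theorem reflects two time scales. The queue equilibrates in time of order $1/n$, whereas $x$ moves in time of order $n$. By (3), the objective can be measured either by the queue or by wasted capacity, and $w_*(x)$ is the weight to place on the latter. For fixed $x$, the best weighted cost is $H(x,w_*(x))$. The derivative $w_*'$ accounts for the random motion of $x$.

Rule (8) starts from the average type of the active customers. It selects a longer service when the queue is short and a shorter one when the queue is long.

### 3.3. General menus

For $B\ge0$ define
$$\Phi=\inf\big\{\varphi\ge1:\text{ some option has } d\varphi\ge1\text{ and }\Delta\le d\,\varphi(\varphi+B)\big\}.$$
Idleness is an option, so $\Phi$ is finite. To hold the queue near $\varphi$, an option must be used for a fraction of about $1/(d\varphi)$ of the time. The two conditions say that this is possible, and that the resulting waste is consistent with (3).

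A *two-type strategy* uses $(1,r^*)$ and an auxiliary type $(\lambda,r)$ with $\lambda\ne1$. It has a level $K$ and a probability $\xi$:

- If $\lambda>1$, it uses the auxiliary type with probability $\xi$ when $Q>K$.
- If $\lambda<1$, it uses the auxiliary type with probability $\xi$ when $1\le Q\le K$.

Otherwise it uses $(1,r^*)$. Let $\mu_-$ and $\mu_+$ be the resulting total service rates on $\{1\le Q\le K\}$ and $\{Q>K\}$. The next lemma is proved in Appendix A.

**Lemma 3.** *There are constants $C_0,C$, depending only on $\theta$, with the following property. Let $0\le B\le N$, $M>0$ and $0<\alpha\le\theta$. Suppose that a two-type strategy has $K=\lceil\alpha^{-1}\log N\rceil$ and*
$$\mu_-e^\alpha+4M\le\mu_+,\qquad M\min\{\alpha,M/N\}\ge C_0\log N,\qquad \xi\Delta\le B+K,$$
*where $\Delta$ refers to the auxiliary type. Then*
$$L\le K+(\xi\Delta-B)^++CN/M.$$

**Theorem 3.** *For every $N\ge2$ and every menu with $r^*\ge N$,*
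$$\frac{\Phi-3}{6}\le L^*\le C\,\Phi\log N,$$
*where $C$ depends only on $\theta$. The upper bound is achieved by a single type or by a two-type strategy.*

*Proof.* For the lower bound, let $1\le\varphi<\Phi$ and consider a strategy with $L\le\varphi$. Every option satisfies
$$d\le\frac1\varphi+\frac{\Delta}{\varphi(\varphi+B)}.$$
By (3), $\mathbb E[rd]\le2r^*/\varphi$. Idleness fails the condition defining $\Phi$, so $L+B\le\varphi+B<r^*/\varphi$. Lemma 1 gives $2L+1\ge\varphi/3$. This also holds when $L>\varphi$. Now let $\varphi\uparrow\Phi$; the case $\Phi=1$ is trivial.

For the upper bound, let $\varphi=2\Phi$ and $\bar L=C_1\varphi\log N$, with $C_1$ large. If $\bar L(\bar L+B)\ge N$, then (5) gives $L\le\bar L$ with a single type.

Otherwise $B<N$ and $\bar L^2<N$. Take an option that meets the condition at $\varphi$. It satisfies
$$\Delta\le dN\varphi/\bar L\le dN/(4\theta).$$
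It is therefore a service type, with $r\ge N/2$. Use it with probability $\xi=1/(d\varphi)$. Then $\xi\Delta\le\varphi+B$ and
$$\mu_+-\mu_-\ge\xi(rd-\Delta)\ge N/(4\varphi).$$
Since $\mu_-\le2N$ and $N>(C_1\varphi\log N)^2$, Lemma 3 applies with $\alpha=1/(32\varphi)$ and $M=N/(32\varphi)$. It gives $L\le C\varphi\log N$. ∎

For example, let $B=0$. Two types with fixed, distinct activity rates and efficiency gap $\Delta$ have $\Phi\asymp1+\sqrt\Delta$. An interval of types with $1-e(\lambda)\asymp|\lambda-1|^k$, $k\ge1$, has $\Phi\asymp N^{1/(k+1)}$. Below critical load, the menu of Section 3.2 has $\Phi\asymp\sqrt{N/B}$ for $N^{1/3}\le B\le N$.

## 4. Concluding remarks

Service types that a lone customer would never choose can lower the order of congestion in a shared system. For a smooth menu at critical load, removing them multiplies the mean queue by a factor of order $N^{1/6}$ relative to the optimum. The queue length is enough to come within a logarithmic factor of the optimum. It does not give the best constant for a smooth menu, and a deterministic threshold can miss even the exponent for two types.

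We have treated only the centralized problem with exponential durations. It remains open whether tolls or a queue discipline can lead selfish customers to follow (8). The logarithm in Theorem 3 is needed for some menus, by Theorem 1(a), and not for others, by Theorem 2. We have not determined the exact logarithmic factor for every menu.

# Appendices

## A. Proof of Lemma 3

Here $\lambda,r,d,\Delta$ refer to the auxiliary type, and $\mathcal G$ is averaged over the randomization. Let $\bar r$ be the mean efficiency in the current state. Then $\bar r=0$ when $Q=0$, and otherwise $\bar r\ge r^*-\xi\Delta\ge N-K$. Put
$$W=N+\lambda Z=\Lambda+(1+\lambda)Q,\qquad W_1=\mu_+-2M.$$
The jumps of $W$ have size at most $\theta$, and $\mathcal GW=\lambda(N-Q-\bar r)$. The total jump rate is at most $3\theta N$.

**Step 1. The server is rarely idle when $W\ge W_1$.** Let $\beta=M^{-1}\log N$. The hypotheses give
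$$\beta\le\min\{\alpha,M/N\}/C_0,\qquad K\le3\theta M/C_0.$$
Define $F_t=\exp(-\alpha Q+t(W-W_1))$ and $F=\min\{F_0,F_\beta\}$.

Suppose that $1\le Q\le K$ and $W\ge W_1-M$. For large $C_0$, we have $\Lambda\ge\mu_-e^\alpha+M/2$. Hence, for $t\in\{0,\beta\}$,
$$\frac{\mathcal GF_t}{F_t}\le(1-e^{-\alpha})(\mu_-e^\alpha-\Lambda)+t\,\mathcal GW+CNt(\alpha+t)\le-c\alpha M+\frac{C\alpha M}{C_0}\le0.$$
Comparing $F$ with the function that attains the minimum in the current state gives $\mathcal GF\le0$.

If $Q=0$, every jump lowers $\log F$ by at least $\alpha/2$, so $\mathcal GF\le-cN\alpha F$. In all remaining states $F\le1/N$, and jumps change $\log F$ by at most $2\alpha$, so $\mathcal GF\le C\alpha$. Since $\mathbb E\,\mathcal GF=0$,
$$\mathbb P(Q=0,\ W\ge W_1)\le C/N.$$

**Step 2. The queue when $W$ is large.** Let $\chi$ equal $0$ below $W_1$, equal $1$ above $W_1+M$, and be linear in between. Apply $\mathbb E\,\mathcal GV(W)=0$ with $V'=\chi$. Taylor's formula and Step 1 give
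$$\mathbb E[\chi(W)Q]\le\mathbb E[\chi(W)(N-\bar r)]+CN/M\le(\xi\Delta-B)^++CN/M.$$
In the last inequality we used $M\le\mu_+\le2\theta N$ to absorb a constant.

**Step 3. The queue when $W$ is small.** Multiplying (1) by $(k-K)^+$ and summing gives
$$\mathbb E[(Q-K)^+(\mu_+-\Lambda)]=\mathbb E[\Lambda;Q\ge K]\le\theta N.\tag{9}$$
If $\lambda<1$, then $\Lambda\le\mu_+$ always. If $\lambda>1$, let $m$ be the number of active customers of the auxiliary type. Then
$$\Lambda-\mu_+=d(m-\xi r)-Q+\xi\Delta-B\le d(m-\xi r)-(Q-K),$$
and therefore
$$(Q-K)^+(\Lambda-\mu_+)^+\le\tfrac14d^2\big((m-\xi r)^+\big)^2.$$
The count $m$ increases at rate at most $\xi r\lambda$ and decreases at rate $m\lambda$. In steady state it is stochastically dominated by a Poisson variable with mean $\xi r$. The last expression thus has mean at most $CN$.

In both cases, (9) yields $\mathbb E[(Q-K)^+(\mu_+-\Lambda)^+]\le CN$. Where $\chi(W)<1$, we have $\Lambda\le W<\mu_+-M$. Hence
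$$\mathbb E[(1-\chi(W))Q]\le K+CN/M.$$
Adding the bound of Step 2 proves the lemma. ∎

## B. Proof of Theorem 1

### Part (a)

Apply Lemma 3 with the fast type as the auxiliary type, and with
$$\xi=1,\qquad M=N/\sqrt{\log N},\qquad e^\alpha=\theta-4/\sqrt{\log N}.$$
This gives the stated threshold and upper bound.

For any strategy, (3) gives $P_0=L/N$, and (1) gives $P_{k+1}\le\theta P_k$. With $k_0=\lfloor\log_\theta(N/L)\rfloor$, summing geometric series yields
$$L\ge\sum_{0\le k<k_0}\big(1-\mathbb P(Q\le k)\big)\ge k_0-\frac{\theta}{(\theta-1)^2}.$$
Thus $L\ge\log_\theta N-O(\log\log N)$.

The strategies $K=0$ and $K=N$ use one type, so $L\sim\sqrt{2N/\pi}$. For $K=1$, rescale time so that the fast type has activity rate $1$. Then $\mathbb E[rd]\le NP_1\le\theta L$, and Lemma 1 gives $(2L+1)(\theta+1)L\ge N$.

### Part (b)

Here $\Phi\asymp N^{1/4}$, so the bounds on $L^*$ follow from Theorem 3. Suppose, for a contradiction, that threshold strategies achieve $L=o(\sqrt N)$ along a subsequence.

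**Step 1. The threshold is low.** By (3),
$$L=\sqrt N\,\mathbb P(Q>K)+NP_0,$$
so $\mathbb P(Q>K)\to0$. With $K'=\min\{K,\lfloor\sqrt N\rfloor\}$, it follows that $\mathbb P(Q\le K')\to1$.

For $k<K'$, (1) gives $P_{k+1}\ge(1-N^{-1/2})P_k$. Hence $P_j\ge P_i/4$ for $i\le j\le K'$, and so $L\ge cK'$. Therefore $K=o(\sqrt N)$.

Let $m$ be the number of active customers of the slow type, and put $Z'=(1-1/\theta)(N-m)$. Then $Z=Z'+Q/\theta\ge0$. By (2), the mean number of fast active customers is $r_h\mathbb P(Q>K)=o(N)$. Hence $\mathbb EZ=o(N)$.

**Step 2. An exponential weight.** Fix a small $\eta>0$, and put
$$\beta=\frac{\eta}{8\sqrt N},\qquad w(z)=e^{-\beta|z-\eta N|},\qquad \omega=\mathbb Ew(Z).$$
By Markov's inequality, $\omega\ge\frac12e^{-\eta^2\sqrt N/8}$ for large $N$. We show that the event $\mathcal B=\{Q>\eta\sqrt N/100\}$ has negligible weight.

For $k\ge K$, the set $\{Q>k,\ m\ge N/2\}$ can be entered only from $\{Q=k,\ m\ge N/2\}$, where $\Lambda\le(\theta+1)N/2$. Balancing entries and exits gives
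$$\theta r_h\,\mathbb P(Q=k+1,\ m\ge N/2)\le\tfrac12(\theta+1)N\,\mathbb P(Q=k,\ m\ge N/2).$$
Thus $\mathbb P(\mathcal B,\ m\ge N/2)\le Ce^{-c\eta\sqrt N}$.

If $m<N/2$ and $\eta\le(1-1/\theta)/4$, then both $w(Z)$ and $w(Z')$ are at most $e^{-c\eta\sqrt N}$. In these bounds $c$ depends only on $\theta$. Taking also $\eta<c$, we obtain
$$\mathbb E[w(Z)+w(Z');\mathcal B]=o(\omega/N).\tag{10}$$
In particular,
$$\mathbb E[w(Z)Q]\le(\eta/100+o(1))\,\omega\sqrt N.\tag{11}$$

**Step 3. The contradiction.** Let $\mathcal A=\{Q=0\text{ or }Q>K\}$. The count $m$ increases at rate $N$ on $\mathcal A^c$, does not increase on $\mathcal A$, and decreases at rate $m$. Each change multiplies $w(Z')$ by a factor in $[e^{-\beta},e^\beta]$. Balancing these transitions gives
$$\mathbb E[w(Z');\mathcal A^c]\le e^\beta\,\mathbb E[w(Z')\,m/N].$$
Consequently,
$$\mathbb E[w(Z');\mathcal A]\ge\mathbb E[w(Z')(1-m/N)]-2\beta\,\mathbb Ew(Z').$$

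Let $\mathcal U=\{Z>\eta N-\theta\}$. Outside $\mathcal B$, the ratio $w(Z)/w(Z')$ lies in $[0.99,1.01]$. On $\mathcal U\setminus\mathcal B$, we have $1-m/N\ge Z'/N\ge0.99\eta$ for large $N$. By (10),
$$\mathbb E[w(Z);\mathcal A]\ge\tfrac\eta2\,\mathbb E[w(Z);\mathcal U]-o(\omega).$$

Now use (4), noting that $\Delta\ge\sqrt N$ on $\mathcal A$ and that $N-Z\le\Gamma\le2N$. The second-order term is at least $-2\beta Nw(Z)$ on $\mathcal U$. It is at least $\beta Nw(Z)/4$ on $\mathcal U^c$, where $w$ is increasing. Taking expectations gives
$$\frac{\mathbb E[w(Z)Q]}{\sqrt N}\ge\Big(\frac\eta2-\frac\eta4\Big)\mathbb E[w(Z);\mathcal U]+\frac\eta{32}\mathbb E[w(Z);\mathcal U^c]-o(\omega)\ge\Big(\frac\eta{32}-o(1)\Big)\omega.$$
This contradicts (11). ∎

## C. Proofs of Lemma 2, the lower bound in Theorem 2(a), and Theorem 2(b,c)

We use a standard fact. The lowest eigenvalue of $-d^2/dt^2+t$ on $(0,\infty)$, with a Dirichlet condition at $0$, is $a_1$. It is simple, with eigenfunction $\mathrm{Ai}(t-a_1)$.

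For an absolutely continuous density $p$ on $[0,\infty)$ with $p(0)=0$, let $J(p)=\int(p')^2/p$. Applying the Rayleigh principle to $\sqrt p$ and rescaling gives
$$(1-w)\int qp(q)\,dq+wJ(p)\ge A(w),\qquad0\le w\le1.\tag{12}$$
For $0<w<1$, equality holds exactly when $p(q)\propto\mathrm{Ai}(q/s-a_1)^2$, with $s^3=4w/(1-w)$. For every $w\in[0,1]$, the bound is approached by densities $\psi^2$ with $\psi\in C_c^\infty(0,\infty)$.

Write $\gamma=\gamma(b)$, and recall that $N\asymp n^3$.

### Proof of Lemma 2

Clearly $\gamma<\infty$. A function admitted in (7) has a nonnegative derivative when it first reaches a level $v\in(0,1)$. Thus $\gamma\ge A(v)-bv$, which is positive for small $v$.

Let $0<\ell<\gamma$. By Peano's theorem, $w'=\ell-H(x,w)$ has a solution starting from $w(-R)=0$. It cannot return to $0$, where its derivative is positive. It cannot reach $1$, by (7). It therefore continues on $[-R,\infty)$ with values in $[0,1)$.

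Let $R\to\infty$ and $\ell\uparrow\gamma$. The Arzelà–Ascoli theorem gives a global solution $w_*$ with values in $[0,1]$. It has no zero, since its derivative there would be $\gamma>0$. ∎

### The lower bound

Consider strategies with $L/n\to\ell<\infty$ along a subsequence.

**Step 1. Tightness.** By (3), $\mathbb E\Delta=O(n)$. Our assumptions give $1-e(\lambda)\ge c(\lambda-1)^2$ on $I$, so $\mathbb Eu^2=O(1)$. Let $D=\sum_j(\lambda_j-1)^2/\lambda_j$. Directly from the definitions,
$$Z=Q+\sum_j(1-1/\lambda_j),\qquad\Lambda=N+Z+D-2Q.\tag{13}$$
By (2), $\mathbb E|x|=O(1)$ and $\mathbb ED=O(n)$. Also $\mu=N+Nu/n+O(|B|+\Delta)$. Hence
$$\mathbb E\Big|\Lambda-N-\frac{Nx}n\Big|+\mathbb E\Big|\mu-N-\frac{Nu}n\Big|=O(n),\qquad\mathbb E|\Gamma-2N|=O(n^2).\tag{14}$$
The laws of $(q,x,u)$ are tight. Let $\nu$ be a subsequential limit, and write $\mathbb E_x$ for conditional expectation given $x$ under $\nu$.

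**Step 2. The queue.** Take $\chi,f\in C_c^\infty(\mathbb R)$. By (4), $\mathbb E|\mathcal G\chi(x)|=O(1/n)$. The jumps of $q$ and $x$ are $O(1/n)$ and $O(n/N)$, so
$$\mathcal G(\chi f)=\chi\,\mathcal Gf+f\,\mathcal G\chi+O(1).$$
Moreover,
$$\mathcal Gf(q)=\frac{\Lambda-\mu}{n}f'(q)+\frac{\Lambda+\mu}{2n^2}f''(q)+O(1).$$
Multiply $\mathbb E\,\mathcal G(\chi f)=0$ by $n^2/N$. By (14) and the uniform integrability of $u$,
$$\int\chi(x)\big[(x-u)f'(q)+f''(q)\big]\,d\nu=0.$$

On $[0,\infty)$, the derivative $f'$ can be any $g\in C_c^\infty(\mathbb R)$. Using a countable dense family, we conclude that for almost every $x$ and all such $g$,
$$\mathbb E_xg'(q)=\mathbb E_x[(u-x)g(q)].$$
The distributional derivative of the conditional law of $q$ is thus a finite measure on $\mathbb R$, so this law has a density $p_x$. The same identity then shows that $p_x$ is absolutely continuous on $\mathbb R$, with
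$$p_x'=-p_x\,\mathbb E_x[u-x\mid q].$$
Since $q\ge0$, we have $p_x(0)=0$. Integration gives $\mathbb E_xu=x$. By Jensen's inequality,
$$\mathbb E_xu^2-x^2=\mathbb E_x(u-x)^2\ge J(p_x),\tag{15}$$
with equality only if $u=x-p_x'(q)/p_x(q)$ almost surely.

**Step 3. The active customers.** Let $w:\mathbb R\to[0,1]$ be $C^1$, with $w'$ compactly supported. Put $\Psi=(N/n)\int_0^xw$. By (4),
$$\frac{Q+\mathcal G\Psi}{n}=(1-w(x))q+w(x)\frac{\Delta-B}{n}+\frac{\Gamma}{2N}\big(w'(x)+o(1)\big),\tag{16}$$
uniformly over states and options.

For each fixed $R$, we have $\Delta/n\ge(1-o(1))\,u^2\mathbf 1\{|u|<R\}$ by (6). Take expectations in (16), pass to the limit by lower semicontinuity, and let $R\to\infty$. This gives
$$\ell\ge\int\big[(1-w)q+w(u^2-b)+w'\big]\,d\nu.\tag{17}$$
In particular, $x$ has no atoms. Otherwise a nondecreasing $w$ that is steep at an atom would make the right side arbitrarily large.

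**Step 4. Combining the two scales.** Define
$$\varepsilon(x,v)=(1-v)\,\mathbb E_xq+v\,\mathbb E_x(u-x)^2-A(v).$$
By (12) and (15), $\varepsilon\ge0$, and (17) becomes
$$\ell\ge\int\big[w'(x)+H(x,w(x))+\varepsilon(x,w(x))\big]\,d\nu.$$
Take $w_k(x)=\zeta(x/k)w_*(x)$, where $\zeta\in C_c^\infty(\mathbb R)$ has values in $[0,1]$ and equals $1$ near $0$. The function $H(x,\cdot)$ is concave and vanishes at $0$. Therefore
$$w_k'+H(x,w_k)\ge\zeta(x/k)\gamma-C/k.$$
Fatou's lemma yields
$$\ell\ge\gamma+\int\varepsilon(x,w_*(x))\,d\nu\ge\gamma.\tag{18}$$
This proves the lower bound in Theorem 2(a). ∎

### Proof of Theorem 2(b)

Tightness and the absence of atoms were shown above. If $\ell=\gamma$, then $\varepsilon(x,w_*(x))=0$ almost surely, by (18). This excludes $w_*(x)=1$, because $\varepsilon(x,1)\ge J(p_x)>0$. Since $w_*>0$, equality must hold in both (12) and (15). These two equalities give the stated density and (8). ∎

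### Proof of Theorem 2(c)

By part (a), whose upper bound is proved in Appendix D, it suffices to rule out a subsequence of queue-length strategies with $L/n\to\gamma$. Under such strategies, $u$ and $x$ are conditionally independent given $Q$. We show that enough of this independence survives in the limit to contradict (8).

For $\chi\in C_c^\infty(\mathbb R)$, put $f_N(y)=n\,\mathbb E[\chi(x);Q=\lfloor ny\rfloor]$. The test function $\chi(x)\mathbf 1\{Q\ge k\}$ gives
$$N\big|\mathbb E[\chi;Q=k]-\mathbb E[\chi;Q=k-1]\big|\le C\,\mathbb E\big[|\Lambda-N|+|\mu-N|+n;\ Q\in\{k-1,k\}\big]+\mathbb E|\mathcal G\chi|.$$
By (14), the sum of the right side over $0\le k\le Rn$ is $O(n^2)$. Thus $f_N$, which vanishes on $(-\infty,0)$, has uniformly bounded variation on $(-\infty,R]$. By Helly's theorem and weak convergence, $f_N$ converges in $L^1_{\rm loc}$ to $\int\chi(x)p_x(\cdot)\,d\nu$.

The bounded functions $g_N(y)=\mathbb E[\arctan u\mid Q=\lfloor ny\rfloor]$ have a weak-$*$ subsequential limit $g$. For continuous $h$ with compact support, conditional independence gives
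$$\mathbb E[\arctan(u)\chi(x)h(q)]=\int g_Nf_Nh\,dy+o(1)\longrightarrow\int g(q)\chi(x)h(q)\,d\nu.$$
Hence $\mathbb E_\nu[\arctan u\mid q,x]=g(q)$.

Each $p_x$ is positive on $(0,\infty)$. So the right side of (8) is the same continuous function of $q$ for almost all $x$. However, $\mathrm{Ai}''(-a_1)=0$, so this function equals $x-2/q+O(q)$ as $q\downarrow0$. It therefore determines $x$. Thus $x$ is almost surely constant, which contradicts the absence of atoms. ∎

## D. Proof of the upper bound in Theorem 2(a)

Fix $\delta>0$. Choose $w$ on $[x_0,x_1]$ as in (7), with $w'+H(x,w)\le\gamma+\delta$. Extend it by $0$ on the left and $1$ on the right, and put $\Psi=(N/n)\int_0^xw$. As a function of $Z$, $\Psi$ is $1$-Lipschitz.

The strategy works in cycles. At the start of a cycle, let $\bar x$ be the point of $[x_0,x_1]$ nearest to $x$. Each cycle has a reset phase and then a control phase. Every type used will satisfy $|\lambda-1|\le n^{-3/4}$, so $D=O(\sqrt N)$ at all times. All estimates are uniform over starting states whose active customers have such types.

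### The reset phase

Use the single type $\bar\lambda=(1-\bar x/n)^{-1}$ for time $t_0=\log^2N$. Put $\bar Z=N\bar x/n$. We claim that
$$\mathbb E\Big[\int_0^{t_0}Q_t\,dt+\Psi_{t_0}-\Psi_0\Big]\le C_2\big(Q_0+\sqrt N\log^2N\big),\tag{19}$$
$$\mathbb E\big[Q_{t_0}+|Z_{t_0}-\bar Z|\big]\le C\sqrt N.\tag{20}$$

Let $R_t$ be the sum of $\lambda_j-\bar\lambda$ over the initially active customers who have not yet returned. Then $\Lambda_t=\bar\lambda(N-Q_t)+R_t$. These customers return independently, and
$$(\lambda-\bar\lambda)(e^{-\lambda t}-e^{-\bar\lambda t})\le0.$$
Hence $\mathbb ER_t\le e^{-\bar\lambda t}R_0$ and $\operatorname{Var}R_t\le N$.

The service rate is $\bar\lambda N+O(n)$, so
$$\mathcal GQ^2\le2Q(R_t-\bar\lambda Q+Cn)+CN.$$
For $y(t)=(N+\mathbb EQ_t^2)^{1/2}$, the Cauchy–Schwarz inequality gives
$$y'\le-\bar\lambda y+e^{-\bar\lambda t}R_0^++C\sqrt N.$$
Therefore
$$\mathbb EQ_t\le e^{-\bar\lambda t}(Q_0+tR_0^+)+C\sqrt N.\tag{21}$$

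In every state,
$$\sum_j(1/\bar\lambda-1/\lambda_j)=Z-\bar Z-Q/\bar\lambda.\tag{22}$$
Also $\lambda-\bar\lambda=\bar\lambda^2(1/\bar\lambda-1/\lambda)+(\lambda-\bar\lambda)^2/\lambda$. It follows that
$$R_0^+/\bar\lambda^2\le(Z_0-\bar Z)^++C\sqrt N.$$

At time $t_0$, the expected number of initially active customers who have not returned is $o(1)$. Thus (21) and (22) give (20). By the choice of $\bar x$ and the extension of $w$,
$$\Psi(Z_0)-\Psi(\bar Z)=(Z_0-\bar Z)^+.$$
Integrating (21) and using (20) now gives (19).

### The control phase

**Step 1. A target distribution.** Consider densities
$$p=(1-\epsilon)\psi^2+\epsilon\,q^{10}e^{-q}/10!,\qquad\psi\in C_c^\infty(0,\infty),\quad0<\epsilon<1.$$
Since $J$ is convex, these approach the bound (12). By compactness of $[0,1]$, a fixed finite family of them contains, for each $\bar x$, a density with
$$(1-w(\bar x))\int qp+w(\bar x)J(p)\le A(w(\bar x))+\delta.\tag{23}$$
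Each such density satisfies $p\asymp q^{10}e^{-q}$ and $|p'/p|\le C(1+1/q)$. For large $q$, it has $-p'/p=1-10/q$.

Define a probability distribution on $k\ge0$ by $\pi_k\propto p((k+n^{0.8})/n)$. For $k\ge1$ put
$$\rho_k=\pi_{k-1}/\pi_k,\qquad v_k=n(\rho_k-1).$$
Then $\pi_0=O(n^{-3})$ and $|v_k|\le C(1+n/(k+n^{0.8}))\le Cn^{0.2}$.

Let $g_1(k)=k/n$. Let $g_2(k)=(\bar x+v_k)^2$ for $k\ge1$, and $g_2(0)=r^*/n$. We have $\sum_{k\ge1}\pi_kv_k=n\pi_0\to0$. Dominated convergence of Riemann sums gives
$$\pi(g_1)=\int qp+o(1),\qquad\pi(g_2)=\bar x^2+J(p)+o(1).\tag{24}$$

**Step 2. The rule.** Restart the clock and let $T=n^{0.8}$. The phase ends at
$$\tau=T\wedge\inf\{t\ge0:\ Q_t\ge n^{1.6}\text{ or }|x_t-\bar x|\ge n^{-0.05}\}.$$
Before $\tau$, (13) gives $\Lambda=N\big(1+(\bar x+o(1))/n\big)$.

When $Q\ge1$, choose the $\lambda$ nearest to $1$ for which
$$r^*\lambda e(\lambda)=\Lambda\rho_Q.$$
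Since $\lambda e(\lambda)=\lambda+O((\lambda-1)^2)$, the intermediate value theorem provides such a type, and $u=\bar x+v_Q+o(1)$. In particular, $|\lambda-1|\le Cn^{-0.8}\le n^{-3/4}$ for large $N$, as required. By (6), in all states before $\tau$,
$$\Delta/n=(1+o(1))\,g_2(Q)+o(1).\tag{25}$$
The queue now rises at rate $\Lambda$ and falls at rate $\Lambda\rho_Q$. It is a time change of a birth–death chain with stationary law $\pi$.

**Step 3. Averaging.** For $g\in\{g_1,g_2\}$, define $f(0)=0$ and
$$\pi_k\big(f(k+1)-f(k)\big)=\sum_{j\le k}\pi_j\big(g(j)-\pi(g)\big)=-\sum_{j>k}\pi_j\big(g(j)-\pi(g)\big).$$
Then $\mathcal Gf(Q)=\Lambda\,(g(Q)-\pi(g))$.

For $j\le k\le n$, we have $\pi_j\le C\pi_k$, so the first sum bounds the increment of $f$ by $Cn^2$. For $j>k>n$, we have $\pi_j\le C\pi_ke^{-(j-k)/(2n)}$, so the second sum bounds it by $Ck$. Thus $|f(k)|\le C(n^3+k^2)$.

Unless $\tau=0$, this is $O(n^{3.2})$ throughout the phase. Since $g\ge0$ and $\Lambda=N(1+o(1))$, Dynkin's formula gives
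$$\mathbb E\int_0^\tau g(Q_t)\,dt\le(\pi(g)+o(1))\,\mathbb E\tau+O(n^{0.2}).\tag{26}$$

The one-sided derivatives of $w$ at $x_0$ and $x_1$, taken inside the interval, are nonnegative. Hence the extended function satisfies $w'\le w'(\bar x)+o(1)$ almost everywhere within distance $o(1)$ of $\bar x$. Also $\Gamma=2N(1+o(1))$ before $\tau$ when $Q\ge1$. By (4) and (25),
$$\frac{Q+\mathcal G\Psi}n\le(1-w(\bar x))g_1(Q)+w(\bar x)\big(g_2(Q)-b\big)+w'(\bar x)+o(1)\big(1+g_1(Q)+g_2(Q)\big).$$
This holds at $Q=0$ too, because the additional error there is $O(1)=o(g_2(0))$. Combining it with (23), (24) and (26) gives
$$\mathbb E\Big[\int_0^\tau Q_t\,dt+\Psi_\tau-\Psi_0\Big]\le n(\gamma+2\delta+o(1))\,\mathbb E\tau+O(n^{1.2}).\tag{27}$$

**Step 4. The phase rarely ends early.** By (20), with probability $1-o(1)$ the phase starts with $Q\le n^{1.6}/2$ and $|x-\bar x|\le n^{-0.05}/2$. Condition on such a start.

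By (3), (25), (26) and Doob's inequality,
$$\mathbb E\sup_{t\le\tau}|Z_t-Z_0|\le C\big(nT+\sqrt{NT}\big)=O(n^{1.9}).$$
In units of $x$ this is $O(n^{-0.1})$. The condition on $x$ therefore ends the phase with probability $o(1)$.

Next, $v_k\ge1/2$ for $k\ge Cn$. Thus $\mathcal Ge^{Q/(4n)}$ is nonpositive for $Q\ge Cn$ and is at most $CN$ otherwise. It follows that
$$\mathbb P(Q_\tau\ge n^{1.6})\le\big(e^{n^{0.6}/8}+CNT\big)e^{-n^{0.6}/4}=o(1).$$
Hence $\mathbb E\tau=(1-o(1))T$, given the state at the start of the cycle.

### Completing the proof

Put $U=\Psi+C_2Q$, with $C_2$ from (19). By (20) and the definition of $\tau$, the mean queue at the end of a cycle is $O(n^{1.6})$. Adding (19) and (27), and conditioning on the state at the start of the cycle, gives
$$\mathbb E\Big[\int_{\rm cycle}Q_t\,dt+U_{\rm end}-U_{\rm start}\Big]\le n(\gamma+2\delta+o(1))\,\mathbb E\tau+O(n^{1.6}).$$
Since $n\,\mathbb E\tau\sim n^{1.8}$, for large $N$ the right side is at most $n(\gamma+3\delta)$ times the expected cycle length.

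For fixed $N$, the function $U$ is bounded and all cycle lengths lie in $[t_0,t_0+T]$. Sum over the cycles that begin before time $t$, divide by $t$, and let $t\to\infty$. This gives $L\le n(\gamma+3\delta)$. Since $\delta$ is arbitrary, $\limsup L^*/n\le\gamma$. Together with (18), this proves Theorem 2(a). ∎
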